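\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\rev}{\mathrm{rev}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{On the Algebraic Relations of the Optimal Input to the Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the input distribution that maximizes mutual information on the $q$-ary deletion channel at blocklength $n$, as a function of the deletion probability $p$. Pernice proved that this distribution is fixed by the symmetries of the channel, which forces certain linear relations among its entries. We determine all of its polynomial relations, for $q=2$ and $n\ge2$, and for $q\ge3$ and $n\ge 8q^2$. The optimal input lies in an explicit exponential family, and a polynomial relation holds for infinitely many $p$ if and only if it holds on the whole family. For fixed $q$ the family has dimension $(1+O(1/n))\,q^{n-1}/(2\,q!)$. This is asymptotically $q$ times smaller than the dimension left by symmetry, and no rational parametrization of the optimal inputs uses fewer parameters besides $p$. The proof rests on Ax's functional version of Schanuel's conjecture.
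\end{abstract}

\begin{IEEEkeywords}
deletion channel, channel symmetries, exponential families, functional transcendence.
\end{IEEEkeywords}

\section{Introduction}
For a memoryless channel, an optimal input at any blocklength is described by a bounded number of parameters, and for the erasure channel symmetry alone identifies it. No such description is known for the \emph{deletion channel}. Its capacity is the limit of a sequence of finite optimization problems \cite{dobrushin}, and much of what we know about its value comes from large computations \cite{fertonani,pinto,papa}. This paper asks how far these finite problems can be simplified by exact algebraic identities. Which polynomial relations does the optimal input satisfy, and how many parameters remain once all of them have been used?

The closest earlier work is that of Pernice \cite{pernice}. Using the channel groups of Polyanskiy \cite{polyanskiy}, he proved an Invariance Theorem: the optimal input of a channel with full-rank transition matrix is constant on the orbits of the channel group. He conjectured that for the binary deletion channel these orbits have size at most four, and proved that reversal is the only nontrivial symmetry that permutes positions. As we explain in Remark~\ref{rem:group}, the conjecture follows quickly from a theorem of Erd\H{o}s, Sziklai and Torney on the subsequence order \cite{est}; Ruth and Lladser \cite{ruth} prove a related theorem for edit distance. Knowing the group does not answer our question, however, because an optimal input may satisfy identities that come from no symmetry.

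We find all the polynomial identities. Our main result (Theorem~\ref{thm:main}) covers the binary channel at every blocklength $n\ge2$, and the $q$-ary channel for $n\ge8q^2$. The logarithm of the optimal input lies in an explicit linear space $S_n$, spanned by symmetrized counts of subsequences of length $n-1$ and by some integer-valued entropy statistics. This gives multiplicative identities that hold for every deletion probability. We prove that every polynomial relation which holds for infinitely many deletion probabilities is a consequence of them.

Two conclusions follow in this range of $q$ and $n$. First, if also $n>2q^2$, the Invariance Theorem already gives all the \emph{linear} relations. Second, for fixed $q$ and large $n$ the nonlinear relations reduce the number of free parameters from about $q^n/(2\,q!)$ to about $q^{n-1}/(2\,q!)$, and no further algebraic reduction is possible. These are statements about exact optimality at finite blocklength. They do not address approximate optimality or the limiting capacity.

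The proof has two parts. In Section~\ref{sec:general} we use a theorem of Ax \cite{ax} to show, for a general class of channels, that the relations are those of \emph{some} exponential family, and that this family has a closure property. In Section~\ref{sec:examples} we use the closure property to identify the family for the deletion channel.

Several ingredients have precedents. Exponential families appear in Hayashi's capacity formulas \cite{hayashi}, and Boche, Schaefer and Poor \cite{boche} use transcendental number theory in their study of optimal inputs. Our starting statistic, the sum of $r\log r$ over run lengths, is the first-order term of Kanoria and Montanari \cite{kanoria}. Reading polynomial moments off subsequence counts is an idea from sequence reconstruction \cite{krasikov}, and one step uses the Newton polytope method for factorization \cite{gao,shephard}.

\section{Definitions}
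\subsection{Notation and Elementary Definitions}
Logarithms are natural, and $\varphi(r)=r\log r$ with $\varphi(0)=0$. Let $\Sigma=\{0,\dots,q-1\}$. For words $x,y$ over $\Sigma$, let $\binom{x}{y}$ be the number of occurrences of $y$ as a subsequence of $x$. The group $G=\mathrm{Sym}(\Sigma)\times\mathbb{Z}_2$ acts on words by relabeling and reversal. We write $[x]$ for the orbit of $x$, and call a function \emph{invariant} if it is constant on orbits. The \emph{type} of a word is the multiset of its letter counts, and its \emph{top count} is the largest of them. A word is \emph{balanced} if all $q$ counts are equal. The $i$th unit vector is $\ee_i$.

Let $\XX$ be a finite set. A subspace $S\subseteq\R^{\XX}$ is \emph{rational} if it is spanned by rational vectors.
\begin{defn}
For $s\in\R^\XX$ let $P^s(x)=e^{s(x)}/\sum_{x'}e^{s(x')}$. For a rational subspace $S$ containing the constant function $\one$, the \emph{exponential family} of $S$ is $\EE(S)=\{P^s:s\in S\}$.
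\end{defn}
Thus $\EE(S)$ is a manifold of dimension $\dim S-1$. It consists of the positive probability vectors with $\prod_xP(x)^{a(x)}=1$ for every integer vector $a\perp S$.

\subsection{Graded Channels}
\begin{defn}
A \emph{graded channel} has a finite input set $\XX$ and a finite output set $\YY=\bigsqcup_{i\ge0}\YY_i$ with $\YY_0=\XX$. It is given by nonnegative matrices $B_i\in\R^{\XX\times\YY_i}$, each with constant row sums and no zero column, where $B_0$ is the identity. At noise level $t\ge0$, the input $x$ produces $y\in\YY_i$ with probability proportional to $t^iB_i(x,y)$.
\end{defn}
The channels that erase, delete or duplicate each letter independently with probability $p$ are graded, with $t=p/(1-p)$ and $i$ the number of errors.

Put $\eta_i(x)=\sum_y\varphi(B_i(x,y))$. For a positive vector $P\in\R^\XX$ define $\Lambda(P)\in\R^\YY$ by
\[
\Lambda(P)(y)=\log\sum_xP(x)B_i(x,y),\qquad y\in\YY_i.
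\]
For $u\in\R^\YY$ we write $u_i$ for its restriction to $\YY_i$. The following standard facts are proved in the appendix.
\begin{lem}\label{lem:kkt}
For each $t\ge0$ a unique input distribution $P_t$ maximizes the mutual information. It is the unique positive probability vector with
\begin{equation}\label{eq:kkt}
\sum_it^iB_i\Lambda(P_t)_i\equiv\sum_it^i\eta_i\pmod{\R\one}.
\end{equation}
The map $t\mapsto P_t$ is real analytic on $[0,\infty)$, and $P_0$ is uniform.
\end{lem}
The term $i=0$ on the left of \eqref{eq:kkt} is $\log P_t$.

\section{Relation Theorem}\label{sec:general}
Our general result reduces the polynomial relations of $P_t$ to its multiplicative relations. It also constrains what these can be.
\begin{thm}\label{thm:general}
For a graded channel, let $S\subseteq\R^\XX$ be the smallest rational subspace containing $\one$ and $\log P_t$ for all $t\ge0$.
\begin{enumerate}
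\item[(a)] If a real polynomial $F(t,P)$ vanishes at $(t,P_t)$ for infinitely many $t\ge 0$, then it vanishes on $\R\times\EE(S)$.
\item[(b)] Let $L(s)=\Lambda(e^s)_1$. For all $s,s'\in S$,
\[
B_1\bigl(L(s+s')-L(s)-L(s')+L(0)\bigr)\in S.
\]
\end{enumerate}
\end{thm}
The proof is in the appendix. Since $L$ is nonlinear, part (b) produces new elements of $S$ from old ones. For the deletion channel, we will start from one element and obtain exponentially many independent ones.

\section{Examples and Main Result}\label{sec:examples}
\subsection{Erasure Channel}
The translations of $\Sigma^n$ modulo $q$ are symmetries of the erasure channel, and they act transitively. By the Invariance Theorem, $P_t$ is uniform for all $t$. Hence $S=\R\one$, and $\EE(S)$ is a single point at every blocklength.

\subsection{Deletion Channel}
From now on $\XX=\Sigma^n$, $\YY_i=\Sigma^{n-i}$ and $B_i(x,y)=\binom xy$. We keep the parameter $t=p/(1-p)$; polynomial relations in $t$ and in $p$ correspond after clearing denominators. Write $D=B_1$, so that $Df(x)$ is the sum of $f$ over the $n$ single deletions of $x$. Let $\Inv$ be the space of invariant functions on $\Sigma^{n-1}$. For a prime $\ell$ with valuation $v_\ell$, put
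\[
\eta_{i,\ell}(x)=\sum_{y:\,B_i(x,y)>0}B_i(x,y)\,v_\ell\bigl(B_i(x,y)\bigr).
\]
Then $\eta_i=\sum_\ell\eta_{i,\ell}\log\ell$. Define
\[
S_n=D(\Inv)+\operatorname{span}\{\eta_{i,\ell}:1\le i\le n,\ \ell\text{ prime}\}.
\]

\begin{thm}\label{thm:main}
Suppose that $q=2$ and $n\ge2$, or that $q\ge3$ and $n\ge8q^2$. Then $P_t\in\EE(S_n)$ for all $t$, and a real polynomial $F(t,P)$ vanishes at $(t,P_t)$ for infinitely many $t$ if and only if it vanishes on $\R\times\EE(S_n)$. For fixed $q$,
\[
\frac{q^{n-1}}{2\,q!}\le\dim S_n\le\bigl(1+O(1/n)\bigr)\frac{q^{n-1}}{2\,q!}.
\]
\end{thm}

The next two corollaries assume the hypothesis of Theorem~\ref{thm:main}, and are proved in the appendix. The first is a converse to the Invariance Theorem.
\begin{cor}\label{cor:linear}
Suppose also that $n>2q^2$, and let $a\in\R^{\Sigma^n}$. Then $\sum_xa(x)P_t(x)=0$ for infinitely many $t$ if and only if $a$ sums to zero on every orbit of $G$.
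\end{cor}
\begin{cor}\label{cor:param}
Let $\Psi(t,\xi)\in\R^{\Sigma^n}$ be a rational function of $t$ and $\xi\in\R^k$, where $k<\dim S_n-1$. Then the equation $P_t=\Psi(t,\xi)$ has a solution $\xi$ for only finitely many $t$.
\end{cor}

\begin{rem}\label{rem:group}
In \cite{pernice}, a symmetry is a length-preserving bijection $g$ of $\Sigma^*$ for which some bijection $h$ carries the output law of $gx$ to that of $x$, for all $x$. For $0<p<1$ this implies that $y$ is a subsequence of $gx$ exactly when $hy$ is a subsequence of $x$. Comparing shortest supersequences shows that $h$ preserves length, and taking $y=gx$ gives $h=g^{-1}$. So $g$ is an automorphism of the subsequence order. By \cite{est}, the automorphism group of this order on words of length at most $n$ is $G$ when $n\ge2$. This gives the conjecture of \cite{pernice}. We do not use it below.
\end{rem}

The function $\rho=\eta_1$ is the sum of $\varphi(r)$ over the run lengths $r$ of a word, and we use this formula for words of any length. The logarithms of the primes are linearly independent over $\Q$. Hence a rational vector orthogonal to $\eta_i$ is orthogonal to each $\eta_{i,\ell}$, and so for every rational subspace $S$,
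\begin{equation}\label{eq:primes}
\eta_i\in S\ \Longrightarrow\ \eta_{i,\ell}\in S\text{ for all }\ell.
\end{equation}
The main work is the following proposition.

\begin{prop}\label{prop:closure}
Let $q,n$ be as in Theorem~\ref{thm:main}. Let $S$ be a rational space of invariant functions on $\Sigma^n$ that contains $\one$ and $\rho$ and has property (b) of Theorem~\ref{thm:general}. Then $D(\Inv)\subseteq S$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be as in Theorem~\ref{thm:general}. We show that $S=S_n$. By uniqueness $P_t$ is invariant, and so is each $\Lambda(P_t)_i$. Deleting letters one at a time shows that $B_i$ maps invariant functions into $D(\Inv)$ when $i\ge1$. Since $\one=D\one/n$, equation \eqref{eq:kkt} gives
\begin{equation}\label{eq:mod}
\log P_t\equiv\sum_it^i\eta_i\pmod{D(\Inv)}.
\end{equation}
Thus $S\subseteq S_n$. Every word of length $n-1$ has $qn$ insertions, so $\Lambda(P_0)_1$ is constant. Differentiating \eqref{eq:kkt} at $t=0$ therefore gives $\rho\in S$, and Proposition~\ref{prop:closure} gives $D(\Inv)\subseteq S$. Now \eqref{eq:mod} shows that $\sum_it^i\eta_i\in S$ for all $t$. Hence every $\eta_i$ lies in $S$, and \eqref{eq:primes} gives $S=S_n$. Theorem~\ref{thm:general}(a) yields the claim about relations.

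For the dimension, note that $D$ is injective. Indeed, if $f\ne0$, choose $y$ in its support with the largest number $a$ of leading zeros; then $Df(0y)=(a+1)f(y)\ne0$. Also $\dim\Inv\ge q^{n-1}/(2\,q!)$, and by Burnside's lemma this is an equality up to an exponentially small relative error. Finally, $\eta_{i,\ell}=0$ unless $\ell\le\binom ni$. By Chebyshev's bound there are $O(2^{n/2}+\binom ni/n)$ such primes, and the sum over $i$ is $O(2^n/n)$.
\end{proof}

We prepare for the proof of the proposition with three lemmas. Fix $S$ as in its statement, and let
\[
T=\{f\in\Inv:Df\in S\},\qquad Z_y(s)=\sum_x\binom xye^{s(x)}
\]
for $y\in\Sigma^{n-1}$. The space $T$ is rational and contains $\one$. Let $T^\perp$ be its orthogonal complement in $\Inv$. Since $L(0)$ is constant, property (b) and continuity show that for every $c\in T^\perp$,
\begin{equation}\label{eq:linear}
s\mapsto\sum_yc(y)\log Z_y(s)\quad\text{is linear on }S.
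\end{equation}
Call $y$ \emph{cleared} if $\one_{[y]}\in T$, or equivalently if every $c\in T^\perp$ vanishes at $y$. We must clear every word. Supersequences will always have length $n$.

\begin{lem}\label{lem:two}
Let $K\subseteq\Sigma^{n-1}$ be an invariant set outside which all words are cleared. Suppose that $\chi\in S$ takes only the values $0$ and $1$ on the supersequences of words in $K$. For $y\in K$ write $Z_y=\alpha_y+\beta_y$, where $\alpha_y$ collects the terms with $\chi=0$ and $\beta_y$ those with $\chi=1$. Let $K'$ be the set of $y\in K$ for which both sums are nonempty, and let $R_y$ be the function $\beta_y/\alpha_y$ on $S$. Then $T$ contains the indicator of every level set of $y\mapsto R_y$ on $K'$.
\end{lem}
\begin{proof}
The functions $R_y$ are analytic, so there is an $s\in S$ at which distinct ones take distinct values. Let $c\in T^\perp$. Evaluate \eqref{eq:linear} at $s+(\log u)\chi$ and apply $u\,d/du$. This shows that
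\[
\sum_{y\in K'}c(y)\frac{uR_y(s)}{1+uR_y(s)}
\]
is constant in $u$. It has no poles, so $c$ sums to zero on each level set. The level sets are invariant, so their indicators lie in $T$.
\end{proof}

\begin{lem}\label{lem:moments}
(a) For every polynomial $F$ on $\R^N$ of degree less than $k$, there is a polynomial $\widetilde F$ with $F(h)=\sum_ih_i\widetilde F(h-\ee_i)$ for all $h\in\N^N$ of sum $k$.

(b) If two multisets of at most $k$ points of $\R^N$ give the same sum to every polynomial of degree at most $k$, they are equal.
\end{lem}
\begin{proof}
Products of falling factorials $(h)_a=\prod_i(h_i)_{a_i}$ satisfy $\sum_ih_i(h-\ee_i)_a=(k-|a|)(h)_a$, which gives (a). For (b), apply a linear form that is injective on the union of the two multisets, and use Newton's identities.
\end{proof}

Fix a type of words of length $n$ in which $\mu\ge1$ counts equal $k\ge2$ and none equals $k-1$. Let $x$ have this type, and choose a letter with count $k$. Removing all copies of it leaves a word $v$, which we regard up to relabeling. Let $h\in\N^{n-k+1}$ list the numbers of removed copies in the gaps of $v$, including the two ends. We call $(v,h)$ an \emph{atom}. The $\mu$ letters and the two orientations of $x$ give a multiset of $2\mu$ atoms of $x$, and any one of them determines $[x]$.

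\begin{lem}\label{lem:atoms}
Let $\Phi(v,h)$ be, for each $v$, a polynomial in $h$ of degree less than $k$. There is $f\in\Inv$ such that, for every $x$ of the given type, $Df(x)$ is the sum of $\Phi$ over the atoms of $x$. It is supported on the type obtained by lowering one count $k$ to $k-1$.
\end{lem}
\begin{proof}
A word of the lowered type has exactly one letter with count $k-1$. This letter gives two pairs $(v,h')$, one for each orientation. Let $f$ be the sum of $\widetilde\Phi(v,h')$ over these two pairs. A deletion from $x$ has the lowered type exactly when the deleted letter has count $k$, so Lemma~\ref{lem:moments}(a) gives the claim.
\end{proof}

We also record how an insertion changes $\rho$. If it extends a run of length $r$, the change is $\delta_r=\varphi(r+1)-\varphi(r)$. This is strictly increasing in $r$, and $\delta_0=0$. Otherwise the insertion splits a run of length $r$ into parts $a$ and $r-a$, with $0\le a\le r$. The change is then $\varphi(a)+\varphi(r-a)-\varphi(r)\le0$, which is nonincreasing in $r$. The \emph{growth rate} of a positive function $R$ on $S$ is $\lim_{\lambda\to\infty}\lambda^{-1}\log R(\lambda\rho)$. For a ratio of two partial sums of $Z_y$, it is the largest change of $\rho$ in the numerator minus the largest in the denominator.

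\begin{proof}[Proof of Proposition~\ref{prop:closure}]
We clear the words of length $n-1$ in decreasing order of their top count $m$.

\smallskip\noindent\emph{Step 1: constant words.}
By Bertrand's postulate there is a prime $\ell$ with $n/2<\ell\le n$. By \eqref{eq:primes}, $\chi=\eta_{1,\ell}/\ell$ lies in $S$. It is the indicator of having a run of length exactly $\ell$. Apply Lemma~\ref{lem:two} with $K=\Sigma^{n-1}$. The word $y_0=0^{n-1}$ lies in $K'$, and all its supersequences with $\chi=1$ have the same value of $\rho$.

Suppose that $R_y=R_{y_0}$, so that $Z_y\beta_{y_0}=Z_{y_0}\beta_y$. On the line $s=\lambda\rho$ each factor is a positive sum of exponentials in $\lambda$. Call its largest exponent minus its smallest its \emph{width}. Widths add under multiplication and $\beta_{y_0}$ has width zero, so $Z_y$ is at least as wide as $Z_{y_0}$. But if $y$ is not constant, its largest change of $\rho$ is strictly less than that of $y_0$, and its smallest change is no less than that of $y_0$. So the level set of $y_0$ is $[y_0]$, and $y_0$ is cleared.

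\smallskip\noindent\emph{Step 2: top count $m$ with $(n-1)/q<m<n-1$.}
Assume that all words with larger top count are cleared, and put $j=n-1-m$. If $j\le3$, our hypothesis on $q$ and $n$ gives $m>j$, so the most frequent letter is unique.

Let $K$ consist of the words with top count at most $m$. Let $f_0\in T$ be the indicator of top count $m+1$, and put $\chi=Df_0/j$. A supersequence of a word in $K$ either has a unique letter with count $m+1$, and then $\chi=1$, or has top count at most $m$, and then $\chi=0$. So Lemma~\ref{lem:two} applies, and $K'$ is the set of words with top count $m$. It suffices to show that $R_y=R_{y^*}$ implies $[y]=[y^*]$.

For such a supersequence $x$ with $\chi(x)=1$, let the \emph{deck} $A(x)$ be the multiset of orbits of the $j$ words obtained by deleting a letter other than the most frequent one. If $f\in\Inv$ is supported on top count $m+1$, then $Df\in S$. It vanishes on the terms of $\alpha_y$, and equals $\langle A(x),f\rangle$ on the terms of $\beta_y$. Let $\beta_{y,A}$ collect the terms of $\beta_y$ with deck $A$. Compare $R_y$ and $R_{y^*}$ at $s+Df$. The functions $e^{\langle A,f\rangle}$ of $f$ are linearly independent, so
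\begin{equation}\label{eq:decks}
\frac{\beta_{y,A}(s)}{\alpha_y(s)}=\frac{\beta_{y^*,A}(s)}{\alpha_{y^*}(s)}\quad\text{for all $A$ and all $s\in S$}.
\end{equation}
In particular, the same decks occur for $y$ and for $y^*$.

\emph{Case $j=1$.} Up to symmetry $y=0^a10^b$ with $a\ge b$. The growth rate of $R_y$ is $\delta_a-\delta_1$, which determines $a$.

\emph{Case $j=2$.} Let $0$ be the most frequent letter. Give each other letter the coordinate (zeros before it) minus (zeros after it). Let the two coordinates be $\xi\le\zeta$; after reversal, $\zeta\ge|\xi|$. An orbit with one nonzero letter is determined by the absolute value of its coordinate. Inserting a zero before, between or after the two letters therefore gives the decks
\[
\{|\xi+1|,\zeta+1\},\quad\{|\xi-1|,\zeta+1\},\quad\{|\xi-1|,|\zeta-1|\}.
\]
The largest entry is $\zeta+1$, and the largest sum is $|\xi|+\zeta+2$. The smallest sum is $|\xi|+\zeta-2$ if $\xi>0$, and $|\xi|+\zeta$ if $\xi<0$. So $\xi$ and $\zeta$ are determined. It remains to exclude
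\[
y=0^a10^b10^{a'},\qquad y^*=0^a10^b20^{a'},
\]
which we do by induction on $b$.

If $b=0$, the growth rates of $R_y$ and $R_{y^*}$ differ by $\delta_2-\delta_1\ne0$. Let $b\ge1$. Let $f$ be the indicator of the words with top count $m$ whose two other letters are equal and have exactly $b-1$ letters between them. By induction and Lemma~\ref{lem:two}, $f\in T$. The function $Df$ vanishes on all insertions of a zero into $y^*$. On insertions of a zero into $y$, it equals $0$ if the zero goes between the ones, and $b$ otherwise. Since $\zeta>0$, the second and third decks above are different. At $s=\lambda Df$, the ratio $\beta_{y,A}/\beta_{y^*,A}$ is thus a multiple of $e^{\lambda b}$ for the third deck, and has a nonzero constant term for the second. But \eqref{eq:decks} says that this ratio does not depend on $A$.

\emph{Case $j\ge3$.} Consider the words in $[y]\cup[y^*]$ with $m$ zeros. Write each as $0^aw_10^bw_2v$, where $w_1,w_2$ are nonzero letters. Choose such a word $z$ with $a+b$ as large as possible and, subject to that, $a$ as small as possible. We may assume $z\in[y]$. Put
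\[
x=0^aw_10^{b+1}w_2v,\qquad y'=0^{a+b+1}w_2v.
\]
By \eqref{eq:decks}, there is a word $x^*$ with $A(x^*)=A(x)$ that arises by inserting a zero into some $z^*\in[y^*]$ with $m$ zeros. Since $[y']\in A(x)$, we can apply a symmetry fixing the letter $0$ to both $x^*$ and $z^*$, so that $x^*$ arises by inserting a nonzero letter into $y'$.

For a word with $m+1$ zeros, let $g=(g_0,\dots,g_{m+1})$ count the nonzero letters in the gaps defined by the zeros. Then $g(x)=g(y')+\ee_a$, and $g(x^*)=g(y')+\ee_i$ for some $i$. Summing $\widetilde F(g)+\widetilde F(g^\rev)$ over the deck of $x$ gives $F(g(x))+F(g(x)^\rev)$ whenever $\deg F\le2$. Lemma~\ref{lem:moments}(b) now shows that
\begin{equation}\label{eq:gap}
A(x^*)=A(x)\ \Longrightarrow\ g(x^*)\in\{g(x),g(x)^\rev\}.
\end{equation}
In the first case $i=a$. In the second case,
\[
g(y')-g(y')^\rev=\ee_{m+1-a}-\ee_i.
\]
Maximality of $a+b$, applied to the reversal of $z$, shows that $y'$ ends with at most $a+b$ zeros. So the left side is nonzero. It changes sign under reversal, which again forces $i=a$.

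Thus $x^*=0^aw_1^*0^{b+1}w_2v$ for some nonzero letter $w_1^*$. The word $z^*$ arises by deleting a zero from $x^*$. That zero is not in $v$, by maximality of $a+b$, and is not a leading zero, by minimality of $a$. Hence $z^*=0^aw_1^*0^bw_2v$.

Let $w_1\cdots w_j$ be the nonzero letters of $x$, and put $\varepsilon_k=\one[w_k=w_1]-\one[w_k=w_1^*]$ for $2\le k\le j$. For a deck word with nonzero letters $u_1\cdots u_{j-1}$, and $2\le k\le j-1$, the quantity $\one[u_1=u_k]+\one[u_{j-1}=u_{j-k}]$ is invariant. Its second term involves $u_1$ only when $k=j-1$, and then equals its first term. Equating its sums over $A(x)$ and $A(x^*)$ gives
\[
(k-1)\varepsilon_{k+1}+(j-k)\varepsilon_k=0,\qquad2\le k\le j-1.
\]
If all $\varepsilon_k$ vanish, then either $w_1=w_1^*$ or neither letter occurs among $w_2,\dots,w_j$. In both cases $[z]=[z^*]$. For $j\ge4$ they do vanish, since $|\varepsilon_3|=(j-2)|\varepsilon_2|\le1$ forces $\varepsilon_2=0$.

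For $j=3$ the only other possibility, up to relabeling and exchanging the two words, is the pair
\[
0^a10^b10^{b'}20^{a'},\qquad0^a20^b10^{b'}20^{a'}.
\]
After a zero is inserted, exactly one deck word has two equal nonzero letters. The number of zeros between them takes two values, depending on the insertion. The larger value arises from $b+1$ of the $n$ insertions for the first word, and from $b+b'+2$ for the second. This contradicts \eqref{eq:decks} at $s=0$, where both denominators equal $(q-1)n$.

\smallskip\noindent\emph{Step 3: balanced words.}
Let $n-1=qm$, and assume that all unbalanced words are cleared. The case $q=2$ is treated in the appendix. Here we use $n\ge8q^2$, which gives $m>8(q-1)$.

Every supersequence of a balanced word has type $(m+1,m,\dots,m)$. Define its deck as before, and view it as a vector indexed by the orbits with top count $m+1$. Lemma~\ref{lem:atoms}, with $k=m$ and $\mu=q-1$, gives two facts about orbits of this type.
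\begin{enumerate}
\item[(i)] For any one or two orbits, some linear form vanishes on their decks and is positive on the decks of all other orbits. Take $\Phi(v,h)=\prod_i(\one[v\ne v^{(i)}]+\|h-h^{(i)}\|^2)$, the product running over their at most $4(q-1)$ atoms.
\item[(ii)] The decks of up to four distinct orbits are linearly independent. They have at most $8(q-1)$ atoms, and Lagrange interpolation gives a $\Phi$ that is nonzero at exactly one prescribed atom among these.
\end{enumerate}
For balanced $y$, consider the polynomial $H_y(\theta)=\sum_x\binom xy\theta^{A(x)}$ and its Newton polytope $\Pi_y$. By (i), the vertices of $\Pi_y$ correspond bijectively to the orbits of supersequences of $y$, and any two of them span an edge. There are at least two, because some insertions raise $\rho$ and some do not.

The Newton polytope $Q$ of a factor of $H_y$ is a Minkowski summand of $\Pi_y$ \cite{gao}. So there is a surjection $V\mapsto V_Q$ from the vertices of $\Pi_y$ to those of $Q$, with $V_Q-V'_Q=\kappa_{VV'}(V-V')$ and $\kappa_{VV'}\ge0$ on every edge. Summing around a triangle shows that its three coefficients are equal, as in \cite{shephard}. Hence all the coefficients are equal. So every nonmonomial factor of $H_y$ has Newton polytope homothetic to $\Pi_y$.

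Suppose that $T^\perp\ne0$. Choose an integer vector $c\in T^\perp$ and a word $y$ with $c(y)\ne0$. By \eqref{eq:linear} at $s=D(\log\theta)$, the rational function $\prod_zH_z^{c(z)}$ is a Laurent monomial. Therefore a nonmonomial irreducible factor of $H_y$ divides $H_{y^*}$ for some balanced $y^*\notin[y]$. Then $\Pi_y$ and $\Pi_{y^*}$ are homothetic. By (ii), parallel edges have the same endpoints, so $y$ and $y^*$ have the same orbits of supersequences. The lexicographically least word in these orbits is $0z$, where $z$ is the least word in $[y]$. Hence $[y]=[y^*]$, a contradiction.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Up to a positive factor depending only on $t$, the mutual information is
\[
\sum_it^i\Bigl(\langle P,\eta_i\rangle-\sum_{y\in\YY_i}\varphi\Bigl(\sum_xP(x)B_i(x,y)\Bigr)\Bigr).
\]
Every term is continuous and concave in $P$, and the term $i=0$ is the entropy of $P$. Moving a boundary point a fraction $\epsilon$ of the way to the uniform distribution gains entropy of order $\epsilon\log(1/\epsilon)$, and loses at most $O(\epsilon)$ in the other terms. So the maximizer is unique and positive. It is characterized by stationarity, which is \eqref{eq:kkt} because the row sums are constant. The Hessian is negative definite for all $t\ge0$, so the implicit function theorem gives analyticity. At $t=0$ only the entropy remains.
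\end{proof}

The proof of Theorem~\ref{thm:general} uses two published results.

\emph{Ax's theorem} \cite[Theorem~3]{ax}. Consider a field of characteristic zero with a derivation whose field of constants is $C$. Let $\nu\ge1$, and let $\lambda_1,\dots,\lambda_\nu,z_1,\dots,z_\nu$ be nonzero elements with $\lambda_k'=z_k'/z_k$. If the $\lambda_k$ are linearly independent over $\Q$ modulo $C$, then $C(\lambda,z)$ has transcendence degree at least $\nu+1$ over $C$.

\emph{Wilkie's theorem} \cite{wilkie}. Every subset of $\R$ that is first-order definable in $(\R,+,\cdot,<,\exp)$, with real parameters, is a finite union of points and intervals.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $U\subseteq\R^\YY$ be the smallest rational subspace containing $\Lambda(P_t)-\Lambda(P_0)$ for all $t$, and let $\nu=\dim U$. By minimality of $U$ and $S$, we have $S=\{u_0:u\in U\}+\R\one$. If $\nu=0$, then $P_t$ is uniform, $S=\R\one$, and both claims are immediate. Assume $\nu\ge1$. We work in the fraction field of the real analytic functions on $[0,\infty)$, with derivation $d/dt$ and constants $\R$.

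Choose $\nu$ outputs whose coordinates form a coordinate system on $U$. Let $\lambda_1,\dots,\lambda_\nu$ be the corresponding coordinates of $\Lambda(P_t)-\Lambda(P_0)$. They vanish at $t=0$, so by minimality of $U$ they are linearly independent over $\Q$ modulo constants.

Choose an integer basis $\one,s_1,\dots,s_\sigma$ of $S$, and write
\[
\log P_t\equiv\sum_{k=1}^\sigma s_k\log\theta_k(t)\pmod{\R\one}.
\]
The $\theta_k$ are positive and analytic. The entries of $P_t$ are rational functions of them, and hence so are the $z_k=e^{\lambda_k}$. The same rational functions parametrize $\EE(S)$ as $\theta$ ranges over the positive orthant. Let $d\le\sigma$ be the transcendence degree of $\R(t,\theta)$ over $\R(t)$.

Define $\Gamma_t:U\to\R^\XX/\R\one$ by $\Gamma_tu=\sum_it^iB_iu_i$, and let $\tau$ be its rank over $\R(t)$. Since $\Gamma_0$ has image $S/\R\one$, we have $\tau\ge\sigma$. Equation \eqref{eq:kkt} is an inhomogeneous linear system of rank $\tau$ over $\R(t)$ in the $\lambda_k$. So $\R(t,\lambda)$ has transcendence degree at most $\nu-\tau$ over $\R(t)$. Ax's theorem gives
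\[
\nu+1\le\operatorname{trdeg}_\R\R(t,\lambda,\theta)\le1+(\nu-\tau)+d.
\]
Hence $\tau\le d$, and therefore $d=\sigma=\tau$.

(a) By Lemma~\ref{lem:kkt}, the set of $t$ with $F(t,P_t)=0$ is definable. If it is infinite, it contains an interval by Wilkie's theorem, and by analyticity it is all of $[0,\infty)$. Since $d=\sigma$, the functions $t,\theta_1,\dots,\theta_\sigma$ are algebraically independent. So $F$, expressed as a rational function of them, is identically zero. That is, $F$ vanishes on $\R\times\EE(S)$.

(b) For an integer vector $a\perp U$, the identity $\langle a,\Lambda(P)-\Lambda(P_0)\rangle=0$ holds at every $P_t$. After exponentiating and clearing denominators it is a polynomial relation, so by (a) it holds on $\EE(S)$. Thus $\Lambda(P^s)-\Lambda(P_0)\in U$ for all $s\in S$, and
\[
u=\Lambda(P^{s+s'})-\Lambda(P^s)-\Lambda(P^{s'})+\Lambda(P_0)\in U.
\]
Here $u_0$ is constant, and $u_1$ differs by a constant from $L(s+s')-L(s)-L(s')+L(0)$. Choose $u^{(k)}\in U$ with $u^{(k)}_0\equiv s_k$ modulo constants. Since $\tau=\sigma$, the vectors
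\[
\Gamma_tu^{(1)},\dots,\Gamma_tu^{(\sigma)},\ t^{-1}\Gamma_tu
\]
are linearly dependent for all $t>0$. So are their limits $s_1,\dots,s_\sigma,B_1u_1$ in $\R^\XX/\R\one$ as $t\to0$. The $s_k$ are independent there, so $B_1u_1\in S$. As $B_1$ maps constants to constants, (b) follows.
\end{proof}

\begin{proof}[Step 3 of Proposition~\ref{prop:closure} for $q=2$]
Let $n=2m+1$, with all unbalanced words cleared. Since $\one\in T$, it suffices to clear all balanced orbits but one. This settles $m=1$. For $m=2$, apply Lemma~\ref{lem:two} to the balanced words with $\chi=\eta_{1,3}/3$. Then $K'=[0011]\cup[0110]$, with $R_y(0)$ equal to $6/4$ and $3/7$ respectively, and only $[0101]$ remains.

Let $m\ge3$. For an unbalanced word, let $\omega$ count the minority letters that precede the first majority letter or follow the last one. Let $f$ equal $F(\omega)$ on words with top count $m+1$, and $0$ elsewhere. Then $f\in T$, and on the supersequences of balanced words,
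\begin{equation}\label{eq:omega}
Df=\omega F(\omega-1)+(m-\omega)F(\omega).
\end{equation}
Every balanced $y$ has a supersequence with $\omega=0$, obtained by appending its first letter. It also has one with $\omega\ge1$, obtained by prepending the complement of its last letter. Call $y$ \emph{special} if it has a supersequence with $\omega=m$. Up to symmetry, the special words are $1^a0^m1^b$ with $a+b=m$ and $a\le b$.

We clear the special words first. Take $F=\one[\omega=m-1]$ in \eqref{eq:omega}. Then
\[
Z_y\bigl(s+(\log u)Df\bigr)=\gamma_y(s)u^m+\beta_y(s)u+\alpha_y(s),
\]
where $\alpha_y>0$, $\beta_y\ge0$, and $\gamma_y>0$ exactly for special $y$. Suppose that $c\in T^\perp$ is nonzero at a special word $y$, and fix $s$. By Descartes' rule the polynomial of $y$ has at most two real roots, counted with multiplicity, so it has a nonreal root. Apply $u\,d/du$ to \eqref{eq:linear} and take the residue at this root. The root must be shared by the polynomial of some balanced $y^*\notin[y]$, and $y^*$ is necessarily special. After both polynomials are made monic, their difference is real, has degree at most one, and has a nonreal root. So it is zero.

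Take $s=\lambda\rho$. One such $y^*$ occurs for arbitrarily large $\lambda$, so $\alpha_y/\gamma_y$ and $\alpha_{y^*}/\gamma_{y^*}$ have the same growth rate. For $1^a0^m1^b$ this rate is $\delta_b-\delta_m$ if $a\ge1$, and $-\delta_m$ if $a=0$. It determines the orbit, a contradiction.

Now let $K$ be the set of balanced words that are not special. Solving \eqref{eq:omega} successively for $F(0),\dots,F(m-1)$ gives $\chi\in S$ equal to $\one[\omega\ge1]$ on their supersequences. So Lemma~\ref{lem:two} applies, with $K'=K$. If $f\in\Inv$ is supported on words with top count $m+1$ and $\omega\ge1$, then $Df$ vanishes on the supersequences with $\omega=0$. As in \eqref{eq:decks}, $R_y$ therefore determines the set of \emph{reduced decks} of the supersequences $x$ of $y$ with $\omega(x)\ge1$, where we keep only the deck words with $\omega\ge1$.

The reduced deck determines $[x]$. It has $m$ members if $\omega(x)\ge2$; it is then the whole deck, and \eqref{eq:gap} applies. It has $m-1$ members if $\omega(x)=1$. In that case orient $x$ and these members so that each begins with a minority letter. Their gap vectors sum to $(m-2)g(x)+\ee_0$, which determines $g(x)$.

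So $R_y$ determines the set of words with $\omega\ge1$ that arise by inserting a zero into a member of $[y]$. Those that come from a member ending in $0$ must begin with $1$. Hence the lexicographically least word in the set is $0z$, where $z$ is the least member of $[y]$ ending in $1$. Thus $R_y$ determines $[y]$, and Lemma~\ref{lem:two} clears $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We first show that $D(\Inv)$ separates the orbits in $\Sigma^n$. Suppose that $Df(x)=Df(x^*)$ for all $f\in\Inv$. Let $m_b$ denote the count of the letter $b$. For $1\le i\le q$, the function $f=\sum_b\binom{m_b}{i}$ has $Df=(n-i)\sum_b\binom{m_b}{i}$. By Lemma~\ref{lem:moments}(b), $x$ and $x^*$ have the same type.

Let $k$ be the least positive integer such that every integer from $k$ to the top count occurs as a count, and let $\mu$ be the multiplicity of $k$. At most $q-\mu$ counts exceed $k$, each by at most $q$. If $k\le2\mu$, then $n\le qk+q(q-\mu)\le2q^2$, which we have excluded. So $k>2\mu$, and $k-1$ is not a count. Lemmas~\ref{lem:atoms} and~\ref{lem:moments}(b), applied for each $v$, show that $x$ and $x^*$ have the same atoms. Hence $[x]=[x^*]$.

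If the linear relation holds for infinitely many $t$, Theorem~\ref{thm:main} gives $\sum_xa(x)e^{s(x)}=0$ for all $s\in S_n$. Distinct orbits give distinct linear forms $s\mapsto s(x)$, whose exponentials are linearly independent. So $a$ sums to zero on each orbit. The converse is the invariance of $P_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Let $\sigma=\dim S_n-1$. Some $\sigma$ coordinates map the manifold $\EE(S_n)$ onto a set with nonempty interior. Since $k<\sigma$, the corresponding entries of $\Psi$ are algebraically dependent over $\R(t)$. This gives a nonzero polynomial in $t$ and those coordinates that vanishes at every point $(t,\Psi(t,\xi))$. It does not vanish on $\R\times\EE(S_n)$, so by Theorem~\ref{thm:main} it vanishes at $(t,P_t)$ for only finitely many $t$.
\end{proof}

\end{document}
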